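\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Continuity-Free Convergence Proof for Regularity-Aware Stochastic MGDA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic versions of the multi-gradient descent algorithm (MGDA) combine
mini-batch gradients with weights computed from the same mini-batch, so their
steps are biased. Huang and Chen~\cite{huang2026} proved that their
regularity-aware method, MoRe, nevertheless approaches Pareto stationarity at
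the rate \(\widetilde{\mathcal O}(T^{-1})\) when the batches grow linearly.
Their proof, like that of Chen~\cite{chen2026} for plain stochastic MGDA, first
bounds the sampled direction and then transfers the bound to the true gradients
by a Lipschitz-continuity lemma. We give a proof with no transfer stage. We add
the first-order condition for the weights to the squared norm of the true
weighted gradient, expand, and complete one square. This yields the theorem of
Huang and Chen under the same hypotheses, with its constants \(8\) and \(6\)
lowered to \(2\) and \(5\). An example attains equality in every step of the
one-iteration calculation.
\end{abstract}

\section{Introduction}
In multi-objective learning (MOL), one model is trained against several losses
that may disagree. Given data \(S=(z_1,\dots,z_n)\) and differentiable losses
\(f_{z,m}:\R^p\to\R\) for \(m\in[M]\coloneqq\{1,\dots,M\}\), the empirical
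problem is
\begin{equation}
\min_{x\in\R^p}F_S(x)\coloneqq\bigl(f_{S,1}(x),\dots,f_{S,M}(x)\bigr)^\top,
\end{equation}
where \(f_{S,m}\coloneqq n^{-1}\sum_{i=1}^n f_{z_i,m}\).

MGDA~\cite{mukai1980,fliege2000,desideri2012} moves against the shortest convex
combination of the gradients, which gives a conflict-avoidant (CA) direction.
The stochastic multi-gradient (SMG) method~\cite{liu2024} does the same with
mini-batch gradients. The MoRe method of Huang and Chen~\cite{huang2026} takes
an SMG step when the subproblem for the weights has enough curvature, and uses
fixed weights otherwise. Their main result~\cite[Thm.~1]{huang2026} bounds the
expected squared Pareto-stationarity measure of the best of \(T\) iterates by
\begin{equation}
\frac{A\Delta_0}{\alpha T}
+\frac{B\sigma^2}{T}\sum_{t=0}^{T-1}\frac1{|Z_t|}
\label{eq:form}
\end{equation}
with \((A,B)=(8,6M)\). Here \(\alpha\) is the step size, \(\Delta_0\) the
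initial gap, \(\sigma^2\) the variance bound, and \(Z_t\) the mini-batch.

The difficulty is that the step is optimal for the sampled gradients, whereas
stationarity concerns the true ones. The existing proofs bridge this gap by
asking how the solution, or the value, of the MGDA subproblem changes with its
data. We show that the theorem can be proved without comparing the two
subproblems.

\subsection{Related work}
\noindent\textbf{Deterministic gradient-based MOL.}
With exact gradients, the norm of any convex combination bounds the
stationarity measure. Hu, Ho, and Yu~\cite{hu2026} combine this fact with an
alignment condition to analyze many aggregation rules at once. A sampled
direction need not lie in the convex hull of the true gradients, so that
argument does not apply as it stands.\\
\textbf{Stochastic MOL.}
The CA direction is \(1/2\)-H\"older continuous~\cite{svaiter2018,chen2024},
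which gives an \(\widetilde{\mathcal O}(T^{-1/4})\) rate for
SMG~\cite{chen2024}; \(\widetilde{\mathcal O}\) omits logarithms. The proofs
closest to ours, and the simplest we know of, are those of Huang and
Chen~\cite{huang2026} and Chen~\cite{chen2026}. Both reach
\(\widetilde{\mathcal O}(T^{-1})\) through the Lipschitz continuity of the
\emph{norm} of the direction. The tutorial~\cite[Sec.~1.3.4]{tutorial} follows
this route, and~\cite{adaptive} compares the same norms for an adaptive
sampling method. We keep three ingredients of~\cite{huang2026,chen2026}: a
fixed scalarization as the potential, the first-order condition for the
weights, and telescoping. Evaluating the true gradients at the algorithm's own
weights is also an established device, used for methods that update their
weights gradually~\cite{zhou2022,chen2024}.\\
\textbf{Gradient descent with errors.}
For one objective, it is standard to analyze a step \(g=\nabla f+e\) by
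expanding \(\|g-e\|^2\) exactly~\cite{ajalloeian2020,li2021}. Our proof carries
that idea over to MoRe. Summing multiples of valid inequalities and completing
a square is likewise familiar from semidefinite analyses of gradient
methods~\cite{hu2017}.

\subsection{Our contributions}
\noindent The algorithm and its rate are due to~\cite{huang2026}, whose proof
is already elementary. What we add is the following.\\
\textbf{A one-stage proof.}
Lemma~\ref{lem:step} bounds the true stationarity measure directly, in one
short calculation, and Theorem~\ref{thm:main} is its sum over \(t\). The
continuity lemma, the transfer and absorption inequalities, and one of the two
uses of Young's inequality are no longer needed. The constants also improve;
see Table~\ref{tab:comparison}.\\
\textbf{Complements.}
The same device of adding first-order conditions gives a short proof of the
other theorem of~\cite{huang2026}, on the CA direction distance. We also show
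that Lemma~\ref{lem:step} can hold with equality. Neither fact is used for
Theorem~\ref{thm:main}.

\begin{table}[t]
\caption{Proofs of~\eqref{eq:form}. ``Young'' counts uses of Young's
inequality, including \((a+b)^2\le2a^2+2b^2\).}
\label{tab:comparison}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\toprule
Proof & Method & Continuity lemma & Young & \((A,B)\)\\
\midrule
\cite[Thm.~1]{huang2026} & MoRe & Lipschitz & 2 & \((8,6M)\)\\
\cite[Thm.~1]{chen2026} & SMG & Lipschitz & 2 & \((8,4+2M)\)\\
\midrule
\textbf{Theorem~\ref{thm:main}} & both & none & 1 & \((2,5M)\)\\
Variant~\eqref{eq:multiplier} & both & none & 2 & \((4,4+2M)\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
We use the notation of~\cite{huang2026}. The probability simplex in \(\R^M\) is
\(\Delta^M\), and \(\nabla F_S(x)\in\R^{p\times M}\) has columns
\(\nabla f_{S,m}(x)\). The symbol \(\|\cdot\|\) means the Euclidean norm of a
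vector or the spectral norm of a matrix. A function \(\Phi\) is
\(\ell\)-smooth if its gradient is \(\ell\)-Lipschitz. In that case, for all
\(x,y\)~\cite[Lemma~1.2.3]{nesterov2004},
\begin{equation}
\Phi(y)\le\Phi(x)+\ip{\nabla\Phi(x)}{y-x}+\tfrac{\ell}{2}\|y-x\|^2.
\label{eq:smooth}
\end{equation}
This is the only cited result on which our proofs depend.

\begin{definition}[Pareto-stationarity measure]
For \(x\in\R^p\), let
\begin{equation}
R_S(x)\coloneqq\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|^2.
\label{eq:R}
\end{equation}
The point \(x\) is Pareto stationary when \(R_S(x)=0\).
\end{definition}

\subsection{Multi-gradient descent algorithm (MGDA)}
If \(\lambda^*(x)\) attains the minimum in~\eqref{eq:R}, the CA direction at
\(x\) is \(d(x)\coloneqq-\nabla F_S(x)\lambda^*(x)\). MGDA steps along it. For
a stochastic method that steps from \(x_t\) along \(d_t\), the CA direction
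distance of~\cite{chen2024} is
\(\mathcal E_{\mathrm{ca}}(t)\coloneqq\|\E[d_t-d(x_t)]\|^2\).

\subsection{Multi-objective regularity-aware (MoRe) method}
For \(Q=[q_1,\dots,q_M]\in\R^{p\times M}\), the reduced curvature is
\begin{equation}
\rho(Q)\coloneqq\min\{\|Qu\|^2:\mathbf 1^\top u=0,\ \|u\|=1\}.
\end{equation}
It is the smallest eigenvalue of \(U^\top Q^\top QU\) for any orthonormal basis
\(U\) of \(\mathbf 1^\perp\), and it equals \(\frac12\|q_1-q_2\|^2\) when
\(M=2\). Algorithm~\ref{alg:more} states MoRe; its inputs are deterministic.
SMG is the method that always takes the regular branch.

\begin{algorithm}[t]
\caption{MoRe (Huang and Chen~\cite{huang2026})}\label{alg:more}
\begin{algorithmic}[1]
\State \textbf{input} \(x_0\), step size \(\alpha\), batch sizes \(|Z_t|\),
thresholds \(\mu_t>0\), and a weight \(\bar\lambda\in\Delta^M\)
\For{\(t=0,\dots,T-1\)}
\State Draw \(Z_t\) from \(S\) uniformly with replacement
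\State \(q_{t,m}=|Z_t|^{-1}\sum_{z\in Z_t}\nabla f_{z,m}(x_t)\) for \(m\in[M]\)
\State \(Q_t=[q_{t,1},\dots,q_{t,M}]\)
\If{\(\rho(Q_t)\ge\mu_t\)}
\State Pick \(\lambda_t\in\arg\min_{\lambda\in\Delta^M}\|Q_t\lambda\|^2\)
\Comment{regular}
\Else
\State \(\lambda_t=\bar\lambda\) \Comment{fallback}
\EndIf
\State \(d_t=-Q_t\lambda_t\) and \(x_{t+1}=x_t+\alpha d_t\)
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Continuity-Free Analysis of MoRe}
We state a deterministic inequality for one iteration and then the guarantees
in expectation. The proofs are in Appendix~\ref{app:proof}. Throughout,
\begin{equation}
\Phi\coloneqq\bar\lambda^\top F_S,
\qquad
E_t\coloneqq Q_t-\nabla F_S(x_t).
\end{equation}

\subsection{A one-step inequality}
\begin{lemma}[Stationarity from descent]\label{lem:step}
Let \(\Phi\) be \(\ell_{f,1}\)-smooth and \(0<\alpha\le1/(2\ell_{f,1})\).
Whatever batches are drawn, each iteration of Algorithm~\ref{alg:more}
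satisfies
\begin{equation}
R_S(x_t)\le\frac2\alpha\bigl(\Phi(x_t)-\Phi(x_{t+1})\bigr)+5\|E_t\|^2.
\label{eq:step}
\end{equation}
\end{lemma}

The idea is to read the update as an inexact gradient step on
\(\lambda_t^\top F_S\), whose squared gradient norm is at least \(R_S\) by
definition. The first-order condition for \(\lambda_t\) lets us charge that
step to the fixed function \(\Phi\). The only cost of doing so is a cross term
containing \(E_t(\bar\lambda-\lambda_t)\), which completing a square absorbs.

Retuning the constants in the two-stage argument does not
give~\eqref{eq:step}. To see this, put \(s=\|d_t\|\),
\(\varepsilon=\|E_t\|\), and \(D=(\Phi(x_t)-\Phi(x_{t+1}))/\alpha\). In terms
of these scalars, and before any loss from Young's inequality, the descent and
transfer stages at \(\alpha=1/(2\ell_{f,1})\) read
\begin{equation}
D\ge\tfrac34s^2-\varepsilon s,
\qquad
R_S(x_t)\le(s+\varepsilon)^2.
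\end{equation}
They allow \((s,\varepsilon,D,R_S)=(4,3,0,49)\), whereas~\eqref{eq:step}
forces \(R_S\le45\). Our calculation gains by merging the two error terms as
vectors before taking any norm.

\subsection{Theoretical analysis}
The hypotheses are those of~\cite{huang2026}.

\begin{assumption}[Finite lower bounds]\label{ass:lower}
Every \(f_{S,m}\) is bounded below.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
For some \(\sigma>0\) and all \(t,m\), almost surely,
\begin{equation}
\E\bigl[\|q_{t,m}-\nabla f_{S,m}(x_t)\|^2\mid\mathcal F_t\bigr]
\le\sigma^2/|Z_t|,
\end{equation}
where \(\mathcal F_t\) is generated by \(Z_0,\dots,Z_{t-1}\).
\end{assumption}
Unbiasedness, also listed in~\cite{huang2026}, is used neither in their proof
nor in ours.

\begin{assumption}[Smoothness]\label{ass:smooth}
Each function \(\lambda^\top F_S\) with \(\lambda\in\Delta^M\) is
\(\ell_{f,1}\)-smooth.
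\end{assumption}

\begin{assumption}[Bounded gradients]\label{ass:bounded}
\(\|\nabla f_{z,m}(x)\|\le\ell_f\) for all \(x\), \(z\), and \(m\).
\end{assumption}
Only Theorem~\ref{thm:ca} needs Assumption~\ref{ass:bounded}.

\begin{theorem}[Empirical Pareto-stationarity rate]\label{thm:main}
Under Assumptions~\ref{ass:lower}--\ref{ass:smooth}, run
Algorithm~\ref{alg:more} with \(0<\alpha\le1/(2\ell_{f,1})\) and any
thresholds. With \(\Delta_0\coloneqq\Phi(x_0)-\inf\Phi\), for every \(T\ge1\),
\begin{equation}
\E\Bigl[\min_{0\le t<T}R_S(x_t)\Bigr]
\le\frac{2\Delta_0}{\alpha T}
+\frac{5M\sigma^2}{T}\sum_{t=0}^{T-1}\frac1{|Z_t|}.
\label{eq:main}
\end{equation}
For \(|Z_t|=\Theta(t+1)\), the right-hand side is
\(\widetilde{\mathcal O}(T^{-1})\).
\end{theorem}

Both terms are at most their counterparts in~\cite[Thm.~1]{huang2026}, so that
theorem follows in full. The proof never uses the rule that selects the
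branch, and therefore covers SMG too.

\begin{theorem}[Per-iterate CA direction distance]\label{thm:ca}
For \(M=2\), under Assumptions~\ref{ass:var} and~\ref{ass:bounded},
Algorithm~\ref{alg:more} satisfies
\begin{equation}
\mathcal E_{\mathrm{ca}}(t)
\le\frac{2\sqrt2\,\ell_f\sigma}{\sqrt{|Z_t|}}
+\frac{4\sigma^2}{|Z_t|}+4\mu_t.
\label{eq:ca}
\end{equation}
\end{theorem}

This contains~\cite[Thm.~2]{huang2026}, where the three coefficients are
\(8\), \(6\), and \(6\) in the present notation. In particular, the bound is
\(\mathcal O((t+1)^{-1/2})\) when \(|Z_t|=\Theta(t+1)\) and
\(\mu_t=\Theta((t+1)^{-1/2})\).

\section{Example}
The following instance attains equality in Lemma~\ref{lem:step}. Take
\(M=p=2\), \(S=(1,-1)\), and
\begin{align*}
f_{z,1}(x)&=\tfrac12\|x\|^2+\ip{(z-4,\,-7)}{x},\\
f_{z,2}(x)&=\tfrac12\|x\|^2+\ip{(2,\,z-3)}{x}.
\end{align*}
Then \(\ell_{f,1}=1\). Set \(\alpha=\frac12\), \(x_0=0\),
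\(\bar\lambda=(1,0)\), and \(\mu_0=|Z_0|=1\).

The true gradients at \(x_0\) are \((-4,-7)\) and \((2,-3)\). Their difference
is orthogonal to the second one, so \(R_S(x_0)=13\). If \(z=1\) is drawn, then
\(E_0=I\), the sampled gradients are \((-3,-7)\) and \((2,-2)\), and
\(\rho(Q_0)=25\). Again the difference is orthogonal to the second vector, so
\(\lambda_0=(0,1)\), \(x_1=(-1,1)\), and \(\Phi(x_0)-\Phi(x_1)=2\). The
right-hand side of~\eqref{eq:step} is \(4\cdot2+5=13\). This shows tightness
for one step; we do not claim that the constants in~\eqref{eq:main} are
optimal.

\section{Conclusion}
The convergence theorem for MoRe follows from the single-objective calculation
for inexact gradient descent once one nonnegative term is added. No continuity
property of the MGDA direction or of its norm is needed, and the resulting
bound has smaller constants.

\begin{thebibliography}{99}
\bibitem{huang2026} C.~Huang and L.~Chen, ``Regularity-aware stochastic MGDA
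with adaptive per-iterate conflict-avoidant update,'' arXiv:2607.15412, 2026.
\bibitem{chen2026} L.~Chen, ``Improved convergence rates for stochastic
multi-gradient descent which close the gap: A proof by AI,''
arXiv:2607.18174, 2026.
\bibitem{mukai1980} H.~Mukai, ``Algorithms for multicriterion optimization,''
\emph{IEEE Trans. Autom. Control}, vol.~25, 1980.
\bibitem{fliege2000} J.~Fliege and B.~F. Svaiter, ``Steepest descent methods
for multicriteria optimization,'' \emph{Math. Methods Oper. Res.}, vol.~51,
2000.
\bibitem{desideri2012} J.-A. D\'esid\'eri, ``Multiple-gradient descent
algorithm (MGDA) for multiobjective optimization,'' \emph{C. R. Math.},
vol.~350, 2012.
\bibitem{liu2024} S.~Liu and L.~N. Vicente, ``The stochastic multi-gradient
algorithm for multi-objective optimization and its application to supervised
machine learning,'' \emph{Ann. Oper. Res.}, 2024; arXiv:1907.04472.
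\bibitem{hu2026} Z.~Hu, K.~Ho, and Y.~Yu, ``A unified framework for gradient
aggregation in multi-objective optimization,'' arXiv:2605.30452, 2026.
\bibitem{svaiter2018} B.~F. Svaiter, ``The multiobjective steepest descent
direction is not Lipschitz continuous, but is H\"older continuous,''
\emph{Oper. Res. Lett.}, vol.~46, 2018.
\bibitem{chen2024} L.~Chen, H.~Fernando, Y.~Ying, and T.~Chen, ``Three-way
trade-off in multi-objective learning: Optimization, generalization and
conflict-avoidance,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{tutorial} L.~Jiang \emph{et al.}, ``A tutorial on multi-objective
optimization for modern machine learning: Foundations, recent advances, and
emerging applications,'' arXiv:2612.45749.
\bibitem{adaptive} ``A per-objective adaptive sampling algorithm for
finite-sum multiobjective optimization,'' arXiv:2612.38561, 2026.
\bibitem{zhou2022} S.~Zhou \emph{et al.}, ``On the convergence of stochastic
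multi-objective gradient manipulation and beyond,'' in \emph{Proc. NeurIPS},
2022.
\bibitem{ajalloeian2020} A.~Ajalloeian and S.~U. Stich, ``On the convergence
of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{li2021} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple
and optimal probabilistic gradient estimator for nonconvex optimization,'' in
\emph{Proc. ICML}, 2021.
\bibitem{hu2017} B.~Hu, P.~Seiler, and L.~Lessard, ``Analysis of biased
stochastic gradient descent using sequential semidefinite programs,''
arXiv:1711.00987, 2017.
\bibitem{nesterov2004} Y.~Nesterov, \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\end{thebibliography}

\onecolumn
\appendices

\section{Notation}
Table~\ref{tab:notation} collects the symbols that appear in the proofs.
Within a single iteration we drop the index \(t\) from \(Q_t\), \(E_t\), and
\(\lambda_t\).

\begin{table}[ht]
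\caption{Symbols used in the proofs.}
\label{tab:notation}
\centering
\small
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
\(\bar\lambda\), \(\lambda\) & Fixed fallback weight, and the weight used in
the current iteration\\
\(\Phi=\bar\lambda^\top F_S\) & Potential function\\
\(Q\), \(E=Q-\nabla F_S(x_t)\) & Sampled gradient matrix and its error\\
\(g=Q\lambda=-d_t\) & Aggregated sampled gradient, so that
\(x_{t+1}=x_t-\alpha g\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Let \(v=\bar\lambda-\lambda\). Then \(\ip{Qv}{g}\ge0\): either \(v=0\), or
\(\lambda\) minimizes \(\frac12\|Q\,\cdot\,\|^2\) on \(\Delta^M\) and
\(\ip{Qv}{g}\) is the derivative at \(\lambda\) in the feasible direction
\(v\). Since \(\nabla F_S(x_t)\lambda=g-E\lambda\) and
\(Qv=\nabla\Phi(x_t)+E\bar\lambda-g\),
\begin{align*}
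R_S(x_t)
&\le\|g-E\lambda\|^2+2\ip{Qv}{g}
&&\text{by~\eqref{eq:R}}\\
&=2\ip{\nabla\Phi(x_t)}{g}-\|g\|^2+2\ip{Ev}{g}+\|E\lambda\|^2
&&\text{by expanding}\\
&\le2\ip{\nabla\Phi(x_t)}{g}-\tfrac12\|g\|^2+2\|Ev\|^2+\|E\lambda\|^2
&&\text{by adding }\tfrac12\|g-2Ev\|^2\\
&\le\tfrac2\alpha\bigl(\Phi(x_t)-\Phi(x_{t+1})\bigr)+5\|E\|^2.
\end{align*}
The last line uses~\eqref{eq:smooth} with \(\alpha\ell_{f,1}\le\frac12\),
together with \(\|\lambda\|^2\le1\) and
\(\|v\|^2\le\|\bar\lambda\|^2+\|\lambda\|^2\le2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assumption~\ref{ass:lower} makes \(\Delta_0\) finite, and
Assumption~\ref{ass:smooth} lets us sum~\eqref{eq:step} over \(t<T\):
\[
T\min_{0\le t<T}R_S(x_t)
\le\frac{2\Delta_0}{\alpha}+5\sum_{t=0}^{T-1}\|E_t\|^2.
\]
By Assumption~\ref{ass:var},
\(\E\|E_t\|^2\le\E\|E_t\|_F^2\le M\sigma^2/|Z_t|\), so taking expectations
gives~\eqref{eq:main}. If \(|Z_t|\ge b(t+1)\) with \(b>0\), then
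\(\sum_{t<T}|Z_t|^{-1}\le(1+\log T)/b\), which gives the rate.
\end{proof}

\noindent\textbf{Remark (other multipliers; not needed above).}
The multiplier \(2\) of \(\ip{Qv}{g}\) can be replaced by any \(c>0\) with
\(\kappa\coloneqq c-1-c\alpha\ell_{f,1}/2>0\). With
\(w=E(c\bar\lambda-2\lambda)\), the expansion becomes
\(c\ip{\nabla\Phi(x_t)}{g}-(c-1)\|g\|^2+\ip{w}{g}+\|E\lambda\|^2\). Using
\(\ip{w}{g}\le\kappa\|g\|^2+\|w\|^2/(4\kappa)\) and~\eqref{eq:smooth}, we get
\begin{equation}
R_S(x_t)\le\frac c\alpha\bigl(\Phi(x_t)-\Phi(x_{t+1})\bigr)
+\frac{\|E(c\bar\lambda-2\lambda)\|^2}{4\kappa}+\|E\lambda\|^2.
\label{eq:multiplier}
\end{equation}
Such a \(c\) exists for every fixed \(0<\alpha<2/\ell_{f,1}\), so the rate
holds on that whole range. If \(\alpha\ell_{f,1}\le\frac12\) and \(c=4\), then
\(\kappa\ge2\) and the error terms total at most
\(4\|E\bar\lambda\|^2+2\|E\lambda\|^2\). As \(\bar\lambda\) is deterministic,
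convexity gives \(\E\|E\bar\lambda\|^2\le\sigma^2/|Z_t|\).
Hence~\eqref{eq:form} also holds with \((A,B)=(4,4+2M)\), which matches the
noise constant that~\cite{chen2026} obtains for SMG.

\subsection{Proof of Theorem~\ref{thm:ca}}
\begin{proof}
Write \(G=\nabla F_S(x_t)\), \(\lambda^*=\lambda^*(x_t)\), and
\(g^*=G\lambda^*\). Assumption~\ref{ass:bounded} gives
\(\|g\|,\|g^*\|\le\ell_f\).\\
\textbf{Case 1 (regular branch).}
The first-order conditions for \(\lambda\) and \(\lambda^*\) give
\(\ip{Q\lambda^*-g}{g}\ge0\) and \(\ip{G\lambda-g^*}{g^*}\ge0\). We add both,
as in the classical stability argument for projections, and substitute
\(Q\lambda^*=g^*+E\lambda^*\) and \(G\lambda=g-E\lambda\):
\[
\|g-g^*\|^2
\le\|g-g^*\|^2+\ip{Q\lambda^*-g}{g}+\ip{G\lambda-g^*}{g^*}
=\ip{E\lambda^*}{g}-\ip{E\lambda}{g^*}
\le2\ell_f\|E\|.
\]
This is a form of the H\"older estimate of~\cite{svaiter2018,chen2024}.\\
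\textbf{Case 2 (fallback branch).}
Here we follow~\cite{huang2026}. Since \(M=2\), we have
\(\lambda-\lambda^*=a(1,-1)^\top\) with \(|a|\le1\), and so
\(g-g^*=a(q_{t,1}-q_{t,2})+E\lambda^*\). The branch condition says
\(\|q_{t,1}-q_{t,2}\|^2<2\mu_t\). Therefore
\(\|g-g^*\|^2\le4\mu_t+2\|E\|^2\).\\
\textbf{Unified bound.}
By Jensen's inequality and the two cases,
\[
\mathcal E_{\mathrm{ca}}(t)\le\E\|g-g^*\|^2
\le2\ell_f\bigl(\E\|E\|^2\bigr)^{1/2}+2\,\E\|E\|^2+4\mu_t.
\]
Inserting \(\E\|E\|^2\le2\sigma^2/|Z_t|\) gives~\eqref{eq:ca}.
\end{proof}

\end{document}
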